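\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dW}{d_{\mathcal W}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\m}{\boldsymbol{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Ham}{Ham}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{Transportation of Measure Regression\\ with Effective Dimension $d-2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

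\begin{document}
\maketitle

\begin{abstract}
In the regression model of Ghodrati and Panaretos, a response distribution on $\R^d$ is the image of a covariate distribution under an unknown optimal map with $\beta$-H\"older potential, followed by a random optimal map. Their bound on the estimation error is at best $N^{-\beta/(2\beta+d)}$. We show that the spread of a response carries information on the Jacobian of the unknown map, however concentrated the covariate is, and that this lowers the effective dimension from $d$ to $d-2$. For $\beta\ge2+2/d$, and covariates of arbitrary sizes with regular and varied locations and shapes, we construct an estimator with error $N^{-(\beta-1)/(2\beta-4+d)}$ if $d\ge3$, and $(\log N/N)^{1/2}$ if $d=2$. If $d\geq3$ and the covariates have radius of order $\ell$, its squared error is of order $\min\{\ell^{2-d}/N,\,N^{-2(\beta-1)/(2\beta-4+d)}\}$, and this is the exact minimax rate for every $\ell$. Fr\'echet least squares does not attain it, and some condition on the covariates is necessary.
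\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 62R20; secondary 62G08, 62C20.\\
\textbf{Keywords:} distributional regression, minimax rate, Wasserstein space.

\section{Introduction}

When each unit in a study is summarised by a pair of probability distributions, regression has to be carried out in a space of measures. One way to do so is to linearise the Wasserstein space, as in Chen et al.\ \cite{CLM} for the real line and Okano and Imaizumi \cite{OI} for Gaussian measures. Ghodrati and Panaretos \cite{GP22} instead link the two distributions by an optimal map. On the line they obtain the rate $N^{-1/3}$, and in \cite{GP23} they prove it optimal by taking the covariates to be point masses. They extend the model to $\R^d$ in \cite{GP}, and Tong et al.\ \cite{TST} fit a multivariate model of this kind with input convex neural networks. For a potential of smoothness $\beta>2$, the main result of \cite{GP}, Theorem 4.8, bounds the error of Fr\'echet least squares in probability by
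\begin{equation}\label{old}
N^{-\frac{\beta}{2\beta+d}}\ \ (\beta>\tfrac d2),\qquad N^{-\frac14}(\log N)^{\frac12}\ \ (\beta=\tfrac d2),\qquad N^{-\frac1{\beta(2\beta+d)}}\ \ (\beta<\tfrac d2).
\end{equation}

Two extreme cases suggest what to expect. If all covariates coincide, one is estimating a barycentre, and parametric rates are possible (Le Gouic et al.\ \cite{LPRS}). If they are point masses, one has ordinary regression for a map of smoothness $\beta-1$, whose rate is
\begin{equation}\label{dirac}
\varepsilon_N:=N^{-\frac{\beta-1}{2\beta-2+d}}.
\end{equation}
One would therefore guess that highly concentrated covariates lead to the rate \eqref{dirac}.

In this paper we show that they allow a much faster rate. A covariate of radius $r$ is deformed by the regression map at order $r$, and the error map, being Lipschitz, deforms it at the same order. The signal-to-noise ratio of the deformation thus does not vanish as $r\to0$. We keep the regularity of the maps assumed in \cite{GP}, and add conditions on the locations and shapes of the covariates that place no lower bound on their sizes. For $d\geq3$ and $\beta\ge2+2/d$ we obtain the rate
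\begin{equation}\label{new}
N^{-\frac{\beta-1}{2\beta-4+d}},
\end{equation}
which is faster than \eqref{old} in all three regimes. It holds in mean square and in a stronger norm. More generally, we determine the exact minimax rate as a function of the radius of the covariates. For $d=2$ the rate is parametric up to a logarithm. We also prove that no bound better than \eqref{dirac} can hold uniformly over all covariate laws, and that least squares cannot beat \eqref{dirac} uniformly even under our conditions.

That derivative data can reduce the effective dimension of a regression problem is an idea of Hall and Yatchew \cite{HY}. Here no derivatives are observed, and neither is the coupling of covariate and response, because a composition of optimal maps need not be optimal when $d>1$. Our main device is a variance decomposition that extracts the derivative information with a bias of second order. We use it in a one-step correction with sample splitting, as in semiparametric theory \cite{BKRW}. We also draw on the variance inequality of Chewi et al.\ \cite{CMRS} and the stability bound of Manole et al.\ \cite{MBNW}. The exponent in \eqref{new} is the one found by H\"utter and Rigollet \cite{HR} for a different problem, that of estimating an optimal map from two samples of points.

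\section{Optimal Transport Preliminaries and Notation}

We write $\dW$ for the 2-Wasserstein distance and $T\#\mu$ for the image of $\mu$ under $T$. The gradient of a convex function is an optimal map from $\mu$ to its image. If $\bar\mu$ denotes the mean of $\mu$, then
\[
d_\circ^2(\mu,\nu):=\dW^2(\mu,\nu)-|\bar\mu-\bar\nu|^2
\]
is the squared distance between the centred measures. For maps $f,g$ with values in $\R^d$, put
\[
\mu f=\int f\dd\mu,\qquad \Cov_\mu(f,g)=\int\ip{f-\mu f}{g-\mu g}\dd\mu,\qquad\Var_\mu f=\Cov_\mu(f,f),
\]
and $\Var(\mu)=\Var_\mu\id$.

\paragraph{Notation.} For vectors and matrices, $|\cdot|$ and $\ip\cdot\cdot$ are the Euclidean (Frobenius) norm and inner product. The Jacobian of a map $v$ is $\nabla v$, closed balls are $\B(x,t)$, and $\av_U f$ is the Lebesgue average of $f$ over $U$. We set $D=[0,1]^d$ and write $\|\cdot\|$ for the norm of $L^2(D)$. The norm of $C^\beta$ controls all derivatives up to order $\lceil\beta\rceil-1$, together with the H\"older constant, of exponent $\beta-\lceil\beta\rceil+1$, of the highest ones. A function is $L$-smooth if its gradient is $L$-Lipschitz. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameters $d,\Omega,\alpha,L,\beta,R,K,\theta$ introduced below.

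\section{The Model and the Design}

Let $d\ge2$, and let $\Omega\supset D$ be compact and convex. We observe $N$ independent copies $(\mu_i,\nu_i)$ of a pair of probability measures on $\Omega$ satisfying
\begin{equation}\label{model}
\nu=T_\epsilon\#(T_0\#\mu).
\end{equation}
Fix $0<\alpha<1<L$, $\beta>2$ and $R>0$. Let $\T$ be the set of maps $\nabla\varphi$ that send $\Omega$ into $\Omega$, where $\varphi$ is $\alpha$-strongly convex and $L$-smooth on $\R^d$ and $\|\varphi\|_{C^\beta(\Omega)}\le R$.

\begin{assumption}\label{Amaps}
The map $T_0$ lies in $\T$. The error map $T_\epsilon=\nabla\psi$ is independent of $\mu$, sends $\Omega$ into $\Omega$, and has $\E T_\epsilon=\id$ on $\R^d$. Its potential is $L$-smooth and $a$-strongly convex on $\R^d$, where $a\ge0$ is random and $\E a\ge\alpha$.
\end{assumption}

The maps considered in \cite{GP} satisfy this for suitable $\alpha$ and $R$. We call the law of $\mu$ the \emph{design}, and let $Q=\E\mu$. The loss used in \cite{GP} is
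\[
\rho^2(T,T_0)=\E_\mu\,\dW^2(T\#\mu,T_0\#\mu)\le\|T-T_0\|^2_{L^2(Q)}.
\]

A covariate is described by its \emph{location} $X=\bar\mu$, its \emph{radius} $r$, which is the least number with $\mu(\B(X,r))=1$, and its \emph{shape} $\kappa$, which is the image of $\mu$ under $y\mapsto(y-X)/r$. We write $\eta=(r,\kappa)$, and $\Sigma$ for the covariance matrix of $\kappa$. All of these are observed. Fix
\[
K\ge1,\qquad 0\le\theta\le\min\{\beta-2,\ 2/d\}.
\]

\begin{assumption}\label{Adesign}
Almost surely $0<r\le1$, and $\kappa$ has a density that is at most $K$ everywhere and at least $1/K$ on $\B(0,1/K)$. Given $\eta$, the location takes values in $D$ and has a density satisfying
\[
K^{-1}\le q(x\,|\,\eta)\le K,\qquad |q(x\,|\,\eta)-q(x'\,|\,\eta)|\le K|x-x'|^\theta\qquad(x\neq x'\in D).
\]
\end{assumption}

\begin{assumption}\label{Arank}
For every symmetric matrix $F$, we have $\E[\ip\Sigma F^2\,|\,r]\ge|F|^2/K$ almost surely.
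\end{assumption}

\begin{remark}[On the design conditions]\label{example}
The law of $r$ is unrestricted. The covariate densities may therefore be arbitrarily large, with no finite moments, and they need not be continuous. Assumption \ref{Arank} is the analogue of a full-rank condition in linear regression. As an example, let $X$, $r$ and $\kappa$ be independent, with $X$ uniform and $\kappa$ uniform on a randomly rotated ellipsoid with semi-axes $1,\frac12,\dots,\frac12$. Then $\Sigma$ is a multiple of $I+3ww^\top$, with $w$ uniform on the sphere. These matrices span all symmetric matrices, so both assumptions hold with $K$ depending only on $d$.
\end{remark}

\section{Statistical Analysis}

The expected variance of a response is the variance of its conditional Fr\'echet mean plus the expected squared centred distance to that mean. This is a familiar property of barycentres (compare the variance reduction in \cite{KP}). We need the fact that the identity is insensitive, to first order, to an error in the Fr\'echet mean.

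\begin{lemma}[Variance decomposition]\label{anova}
Let Assumption \ref{Amaps} hold, let $S$ be a continuous map, and put $u=T_0-S$. The statistic
\[
Z(S;\mu,\nu)=\frac{\Var(\nu)-\Var_\mu S-d^2_\circ(S\#\mu,\nu)}{2r^2}
\]
satisfies $\ 0\le r^2\,\E[Z\,|\,\mu]-\Cov_\mu(S,u)\le\frac12\Var_\mu u$.
\end{lemma}

For $S\in\T$ the statistic is bounded uniformly in $r$. When $r$ is small, it is thus a noisy observation of the linear functional $\ip{\nabla S(X)}{\nabla u(X)\Sigma}$ of the Jacobian of $u$.

To define the estimator, split the sample into two halves of size $n=\lfloor N/2\rfloor$. Put
\[
h=N^{-1/(2\beta-4+d)},\qquad d_\theta=\frac{d(d-2\theta)}{d+2},\qquad\lambda_k=2^{-k},
\]
and choose $J$ with $h\le\lambda_J<2h$. Note that $d_\theta\geq d-2$, with equality when $\theta=2/d$. A covariate has \emph{level} $k<J$ if $\lambda_k/2<r\le\lambda_k$, and level $J$ if $r\le\lambda_J$. At level $k$, divide $D$ into cubic cells of side $\lambda_k$. A \emph{box} $\iota=(k,j)$ is the set of covariates of level $k$ whose location lies in the $j$th cell. We denote this cell by $U_\iota$, its centre by $x_\iota$ and its side by $\lambda_\iota$.

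\paragraph{Step 1: pilot estimates.} For $T=\nabla\varphi\in\T$, let $T^\iota=T$ if $k<J$. If $k=J$, let $T^\iota$ be the gradient of the Taylor polynomial of $\varphi$ at $x_\iota$ of degree $\lceil\beta\rceil-1$. From the first half of the sample, form
\[
M_\iota(T)=\sum_{i\le n:\ \mu_i\in\iota}r_i^{-2}d_\circ^2(T^\iota\#\mu_i,\nu_i),\qquad\Delta_\iota(T)=M_\iota(T)-\min_\T M_\iota.
\]
Call a cell \emph{outer} if it belongs to the two layers of cells nearest to $\partial D$. Give outer cells the weight $\omega_{kj}=\lambda_k^{d-1}$ and all others the weight $\omega_{kj}=\lambda_k^d$. Let $\tilde T_k$ minimise $\sum_j\omega_{kj}\Delta_{kj}(T)^2$ over $\T$.

\paragraph{Step 2: local regressions.} For each pair in the second half with $\mu_i\in\iota=(k,j)$, put
\[
Y_i=\bar\nu_i-\mu_i\tilde T_k,\qquad Z_i=Z(\tilde T_k;\mu_i,\nu_i),\qquad V_i=\tfrac12(A_\iota\Sigma_i+\Sigma_iA_\iota),\qquad A_\iota=\nabla\tilde T_k(x_\iota).
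\]
Let $\hat Y_\iota$, $\hat b_\iota$ and $\hat\Gamma_\iota$ be the averages over these pairs of $Y_i$, of $V_iZ_i$, and of the operator $F\mapsto\ip{V_i}FV_i$ on symmetric matrices. Empty averages are zero. Set $\hat G_\iota=\hat\Gamma_\iota^{-1}\hat b_\iota$ if $\theta>0$ and all eigenvalues of $\hat\Gamma_\iota$ are at least $\alpha^2/(2K^3)$. Otherwise set $\hat G_\iota=0$. At each level this defines functions $\hat Y_k$ and $\hat G_k$ on $D$ that are constant on cells.

\paragraph{Step 3: integration.} Let $\phi_{\m}(x)\propto\prod_l\cos(\pi m_lx_l)$, $\m\in\{0,1,\dots\}^d$, be the orthonormal cosine basis of $L^2(D)$. With $H_k=\lambda_k^{-d_\theta/d}$, define
\[
\mathcal R_k(Y,G)=\sum_{|\m|\le H_k}\phi_{\m}\int_DY\phi_{\m}+\sum_{|\m|>H_k}\frac{\phi_{\m}}{\pi^2|\m|^2}\int_DG\,\nabla\phi_{\m}.
\]
Discard the levels that contain fewer than $n/(2J+2)$ pairs of the second half. Give the others weights $w_k$ that are proportional to these counts and sum to one. Put
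\[
\bar T=\sum_kw_k\bar T_k,\qquad\bar T_k=\tilde T_k+\mathcal R_k(\hat Y_k,\hat G_k).
\]

\paragraph{Step 4: projection.} The estimator is the optimal map
\begin{equation}\label{estimator}
\hat T_N\in\argmin_{T\in\T}\Big\{\|T-\bar T\|^2+\frac1n\sum_\iota\lambda_\iota^2\Delta_\iota(T)\Big\}.
\end{equation}
By the Arzel\`a--Ascoli theorem, $\T$ is compact and all these criteria are continuous on it, so measurable minimisers exist.

\begin{theorem}[Rate of convergence]\label{upper}
Let Assumptions \ref{Amaps} and \ref{Adesign} hold, and also Assumption \ref{Arank} if $\theta>0$. Suppose that $r\ge\ell$ almost surely, where $\ell=0$ is allowed. Then, for all $N\ge2$,
\[
\E\|\hat T_N-T_0\|^2_{L^2(Q)}\lesssim\frac{\Lambda(\ell\vee h)}N,\qquad\text{where}\quad
\Lambda(\lambda)=\begin{cases}\lambda^{-d_\theta}&\text{if }d_\theta>0,\\ \log(e/\lambda)&\text{if }d_\theta=0.\end{cases}
\]
In particular, if $\beta\ge2+2/d$ and $\theta=2/d$, then whatever the law of the radius,
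\[
\E\rho^2(\hat T_N,T_0)\lesssim\begin{cases}N^{-\frac{2(\beta-1)}{2\beta-4+d}}&\text{if }d\ge3,\\ N^{-1}\log N&\text{if }d=2.\end{cases}
\]
\end{theorem}

\begin{remark}[Comparison of rates]
The inequality $\frac{\beta-1}{2\beta-4+d}>\frac\beta{2\beta+d}$ is equivalent to $\beta>d/2$. At $\beta=d/2$, the rate \eqref{new} is $N^{-1/4}$ with no logarithm. Its exponent always exceeds $1/(2\beta+d)$, and hence the third exponent in \eqref{old}. For $\beta=3$, the exponent improves from $1/3$ to $2/5$ when $d=3$, and from $1/48$ to $1/6$ when $d=10$.

The choice $\theta=0$ needs neither Assumption \ref{Arank} nor any continuity of $q$. It still gives a rate polynomially faster than \eqref{dirac} for every $\beta>2$, because $d_0/(2\beta-4+d)<d/(2\beta-2+d)$.
\end{remark}

\section{Optimality}

In this section $R$ exceeds the $C^\beta(\Omega)$ norm of $|x|^2/2$. For a given design, let
\[
\mathfrak M_N=\inf_{\hat T}\sup\E\rho^2(\hat T,T_0),
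\]
where the supremum is over all maps $T_0$ and error laws satisfying Assumption \ref{Amaps}.

\begin{theorem}[Lower bound]\label{lower}
For every design that satisfies Assumption \ref{Adesign} and has $r\le\ell\le1$ almost surely, $\mathfrak M_N\gtrsim N^{-1}(\ell\vee h)^{2-d}$.
\end{theorem}

Theorems \ref{upper} and \ref{lower} together give the following.

\begin{corollary}[Minimax rate]
Let $d\ge3$, $\beta\ge2+2/d$ and $\theta=2/d$. For every $\ell\in(0,1]$ and every design satisfying Assumptions \ref{Adesign} and \ref{Arank} with $\ell/2\le r\le\ell$,
\[
\mathfrak M_N\asymp\min\Big\{\frac{\ell^{2-d}}N,\ N^{-\frac{2(\beta-1)}{2\beta-4+d}}\Big\}.
\]
This rate is attained by $\hat T_N$, which does not use $\ell$.
\end{corollary}

Both a design condition and a new estimator are needed.

\begin{theorem}\label{negative}
Suppose that $D$ lies in the interior of $\Omega$. For all large $N$:
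\begin{enumerate}
\item[(a)] There is a design with absolutely continuous covariates for which $\mathfrak M_N\gtrsim\varepsilon_N^2$.
\item[(b)] Let $\hat T^{\rm LS}$ minimise $\sum_i\dW^2(T\#\mu_i,\nu_i)$ over $\T$. For the design of Remark \ref{example} with constant radius $r$, we have $\liminf_{r\to0}\sup\E\rho^2(\hat T^{\rm LS},T_0)\gtrsim\varepsilon_N^2$.
\end{enumerate}
\end{theorem}

\begin{remark}[Scope of the results]
The bound \eqref{old} is stated in \cite{GP} for a fixed law, with no design condition beyond absolute continuity, and for a class of smoothness $\beta+\gamma$ with $\gamma<1$. Part (a), applied with $\beta+\gamma$, shows that for $\beta>d/2$ it cannot hold uniformly over those designs.

We do not know whether the logarithm for $d=2$ is necessary. Nor do we know whether Theorem \ref{upper} is sharp when $\theta<2/d$, which includes the range $2<\beta<2+2/d$. The estimator uses $\alpha,L,\beta,R,K,\theta$, and we make no claim about the cost of computing it.
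\end{remark}

\section{Proofs}

We first record three standard results, in the form in which they are used.

\begin{theorem}\label{tools}
\begin{enumerate}
\item[(a)] (Sudakov--Fernique, \cite[Theorem 2.2.3]{AT}) Let $G,G'$ be separable, almost surely bounded Gaussian processes with the same mean function. If $\E(G_v-G_{v'})^2\le\E(G'_v-G'_{v'})^2$ for all $v,v'$, then $\E\sup G\le\E\sup G'$.
\item[(b)] (Talagrand's inequality, \cite[Proposition 3.1]{GLZ}) Let $F_1,\dots,F_n$ be i.i.d.\ separable processes bounded by $b$, with $\sup_v\sum_i\E F_i(v)^2\le\sigma^2$. Then $\Xi=\sup_v|\sum_i(F_i(v)-\E F_i(v))|$ satisfies $(\E\Xi^6)^{1/6}\lesssim\E\Xi+\sigma+b$.
\item[(c)] (Assouad, \cite[Theorem 2.12]{Tsy}) Let $P_\sigma$, $\sigma\in\{\pm1\}^m$, be laws whose squared Hellinger distance is at most $1$ whenever the Hamming distance $\Ham(\sigma,\sigma')$ is $1$. Then every estimator satisfies $\max_\sigma\E_\sigma\Ham(\hat\sigma,\sigma)\gtrsim m$.
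\end{enumerate}
\end{theorem}

Put $\xi=\psi-|\cdot|^2/2$. Then $\nabla\xi$ is $L$-Lipschitz and has mean zero, so the increments of $\xi$ have mean zero too. In the next lemma, the first inequality is a pathwise form of the variance inequality of \cite{CMRS}, and \eqref{stab} is \cite[Theorem 6]{MBNW}. We include the short proofs.

\begin{lemma}\label{transport}
Let $S$ be continuous, and put $v=S-T_0$ and $v_c=v-\mu v$. Then the difference $\mathcal D=d_\circ^2(S\#\mu,\nu)-d_\circ^2(T_0\#\mu,\nu)$ satisfies
\begin{equation}\label{sandwich}
a\,d_\circ^2(S\#\mu,T_0\#\mu)-2\int\{\xi(T_0+v_c)-\xi(T_0)\}\dd\mu\le\mathcal D\le\Var_\mu v-2\Cov_\mu(v,\nabla\xi\circ T_0).
\end{equation}
If $S$ is an optimal map for $\mu$, then
\begin{equation}\label{stab}
\dW^2(S\#\mu,T_0\#\mu)\ge\frac\alpha L\int|v|^2\dd\mu,\qquad d_\circ^2(S\#\mu,T_0\#\mu)\ge\frac\alpha L\Var_\mu v.
\end{equation}
\end{lemma}

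\begin{proof}
In \eqref{sandwich} we may translate $S$ so that $v=v_c$. Then $\mathcal D=\dW^2(S\#\mu,\nu)-\dW^2(T_0\#\mu,\nu)$. The coupling $(S,T_\epsilon\circ T_0)\#\mu$ gives the upper bound. For the lower bound, choose $Y'\sim S\#\mu$ and $Y\sim T_0\#\mu$ such that $(Y',\nabla\psi(Y))$ is an optimal coupling. By strong convexity,
\[
\mathcal D=\E\{|Y'|^2-|Y|^2-2\ip{Y'-Y}{\nabla\psi(Y)}\}\ge\E\{a|Y'-Y|^2-2\xi(Y')+2\xi(Y)\},
\]
where the expectation is over $(Y,Y')$ only.

Next, write $T_0=\nabla\varphi_0$ and let $\varphi_0^*$ be the convex conjugate. The cost $\varphi_0(x)+\varphi_0^*(y)-\ip xy$ lies between $|y-T_0(x)|^2/(2L)$ and $|y-T_0(x)|^2/(2\alpha)$. Among couplings of $\mu$ and $S\#\mu$, it is minimised by $(\id,S)\#\mu$. Comparing with a coupling under which $(T_0(x),y)$ is optimal gives the first part of \eqref{stab}. The second part follows by translating $S$.
\end{proof}

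\begin{proof}[Proof of Lemma \ref{anova}]
Since $T_\epsilon$ is optimal,
\[
\Var(\nu)-d^2_\circ(T_0\#\mu,\nu)=2\Cov_\mu(T_0,T_\epsilon\circ T_0)-\Var_\mu T_0 .
\]
The conditional mean of this quantity is $\Var_\mu T_0=\Var_\mu S+2\Cov_\mu(S,u)+\Var_\mu u$. Hence
\[
2r^2\E[Z\,|\,\mu]=2\Cov_\mu(S,u)+\Var_\mu u-\E[\mathcal D\,|\,\mu],
\]
and \eqref{sandwich} gives $0\le\E[\mathcal D\,|\,\mu]\le\Var_\mu u$.
\end{proof}

We now turn to the upper bound. Since the loss is bounded, we may assume that $N$ is large. Put $s=\beta-2$. Let $p_k$ and $p_\iota$ be the probabilities of level $k$ and box $\iota$, and ignore levels with $p_k=0$. By Assumption \ref{Adesign}, $p_\iota\asymp p_k\lambda_k^d$. Write $n_\iota=np_\iota$, let $\E_\iota$ denote expectation given $\mu\in\iota$, and define the seminorm
\[
e_\iota(v)^2=\E_\iota[r^{-2}\Var_\mu v].
\]
Covariates in $\iota$ are supported in the convex set $U_\iota^+=\Omega\cap(U_\iota+\B(0,\lambda_\iota))$. At level $J$, Taylor's theorem and the definition of $h$ give
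\begin{equation}\label{taylor}
\sup_{U_\iota^+}|\nabla(T^\iota-T)|\lesssim\lambda_J^s\quad(T\in\T),\qquad n_\iota\lambda_J^{2s}\lesssim1.
\end{equation}
In particular, $T^\iota$ has a convex potential on $U^+_\iota$ when $N$ is large.

\begin{lemma}[Local Poincar\'e inequalities]\label{poincare}
Let $\iota$ be a box of level $k$ with cell $U$ of side $\lambda$. For every continuous map $v$,
\begin{equation}\label{poin}
\av_U|v-\av_Uv|^2\lesssim\lambda^2e_\iota(v)^2,\qquad\E_\iota\int|v|^2\dd\mu\lesssim\av_U|v|^2+\lambda^2e_\iota(v)^2.
\end{equation}
If $k<J$, the mollification $v^\circ$ of $v$ at radius $\lambda/(4K)$ satisfies
\begin{equation}\label{moll}
\av_U\{|\nabla v^\circ|^2+\lambda^{-2}|v-v^\circ|^2\}\lesssim e_\iota(v)^2.
\end{equation}
If $k=J$, then $\sup_{U_\iota^+}|\nabla v|\lesssim e_\iota(v)$ for polynomial maps of degree less than $\beta$, and $\sup_{U_\iota^+}|\nabla v|\lesssim e_\iota(v)+\lambda^s$ for $v\in\T-\T$.
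\end{lemma}

\begin{proof}
Condition on $\mu\in\iota$ and on $\eta$. The law of $X$ is then comparable to the uniform law on $U$. Take any $t\in[r/(4K),r/(2K)]$, and let $v_t$ be the convolution of $v$ with a fixed smooth mollifier scaled to $\B(0,t)$. The lower bound on the density of $\kappa$ gives
\[
r^2|\nabla v_t(X)|^2+\av_{\B(X,t)}|v-v_t|^2\lesssim\av_{\B(X,2t)}|v-\mu v|^2\lesssim\Var_\mu v.
\]
For every $y\in U$, the set $\B(y,t)\cap U$ has volume of order $t^d$. Averaging over $X$ therefore yields
\[
\av_U\{|\nabla v_t|^2+r^{-2}|v-v_t|^2\}\lesssim\E_\iota[r^{-2}\Var_\mu v\,|\,\eta].
\]
For $k<J$, the choice $t=\lambda/(4K)$ is admissible for every $\eta$, and \eqref{moll} follows. For any $k$, apply the Poincar\'e inequality on $U$ to $v_t$, use $r\le\lambda$, and average over $\eta$. This gives the first part of \eqref{poin}. The second part follows by averaging
\[
\int|v|^2\dd\mu=|\mu v|^2+\Var_\mu v\lesssim\av_{\B(X,t)\cap U}|v|^2+\Var_\mu v.
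\]
The bound for polynomials follows from \eqref{poin}, scaling, and the equivalence of norms in finite dimension. The last assertion then follows from \eqref{taylor}.
\end{proof}

\begin{lemma}[Local criteria]\label{local}
There are random variables $\zeta_\iota\ge0$ with $\E\zeta_\iota^2\lesssim1$ such that
\[
\Delta_\iota(T_0)\le\zeta_\iota\qquad\text{and}\qquad n_\iota e_\iota(T-T_0)^2\le C\Delta_\iota(T)+\zeta_\iota\quad\text{for all }T\in\T.
\]
\end{lemma}

\begin{proof}
Let $\one_i$ be the indicator of $\mu_i\in\iota$, and put $M^0=\sum_{i\le n}\one_ir_i^{-2}d_\circ^2(T_0\#\mu_i,\nu_i)$. Let $\mathcal V=\{T^\iota-T_0:T\in\T\}$. By Lemma \ref{transport}, $M_\iota(T)-M^0\ge\sum_iF_i(T^\iota-T_0)$, where
\begin{align*}
F_i(v)&=\one_i\int\Phi_i\Big(y,\frac{v(y)-\mu_iv}{r_i}\Big)\dd\mu_i(y),\\
\Phi_i(y,w)&=\frac{\alpha a_i}L|w|^2-\frac2{r_i^2}\Big\{\xi_i(T_0(y)+r_iw)-\xi_i(T_0(y))-r_i\ip{\nabla\xi_i(T_0(X_i))}w\Big\}.
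\end{align*}
The last term in braces integrates to zero. Because it is subtracted, $\Phi_i(y,\cdot)$ is $C$-Lipschitz on a fixed ball containing all the arguments $w$ that occur, for $y$ in the support of $\mu_i$. Composing with the projection onto that ball, we take it to be $C$-Lipschitz on $\R^d$. It vanishes at $w=0$. Thus, with $c_0=\alpha^2/(2L)$,
\[
|F_i(v)|\lesssim1,\qquad\sum_i\E F_i(v)^2\lesssim n_\iota e_\iota(v)^2,\qquad\sum_i\E F_i(v)\ge2c_0n_\iota e_\iota(v)^2.
\]

For $t\ge1$, let $\mathcal V_t=\{v\in\mathcal V:n_\iota e_\iota(v)^2\le t^2\}$ and $\Xi_t=\sup_{\mathcal V_t}|\sum_i(F_i-\E F_i)|$, with $\Xi_t=0$ if $\mathcal V_t$ is empty. We claim that $\E\Xi_t\lesssim t$. Let $g_i$ be independent standard normal variables. Symmetrisation, and the variance bound at one point of $\mathcal V_t$, give
\[
\E\Xi_t\lesssim t+\E\sup_{v\in\mathcal V_t}\sum_ig_iF_i(v).
\]

Suppose first that $k=J$. Differences of elements of $\mathcal V$ are polynomials. Modulo constants, they lie in a space of bounded dimension on which $e_\iota$ is a Euclidean norm, and Lemma \ref{poincare} gives $|F_i(v)-F_i(v')|\lesssim\one_ie_\iota(v-v')$. Given the data, Theorem \ref{tools}(a), applied with a linear Gaussian process, bounds the expected supremum by $Ct(\sum_i\one_i/n_\iota)^{1/2}$. This has expectation $O(t)$.

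Suppose next that $k<J$. Subtract $\av_{U_\iota}v$ from each $v$, which leaves $F_i(v)$ unchanged. Rescale space and the values of $v$ so that $\lambda_\iota=1$. Then $r_i\asymp1$ whenever $\one_i=1$. Let $f_i$ be $\one_i$ times the density of $\mu_i$, and put $\bar f=\sum_i\E f_i$. We have $f_i\lesssim1$, the set $\{\bar f>0\}$ has bounded volume, and \eqref{poin} gives $\int|v|^2\bar f\lesssim t^2$ on $\mathcal V_t$. Therefore
\[
\sup_{v\in\mathcal V_t}\sum_ig_iF_i(v)\le Ct+\int_{\bar f>0}\ \sup_{|w|\le C,\,v\in\mathcal V_t}\Big\{\sum_ig_if_i(y)\Phi_i\Big(y,\frac{w-\mu_iv}{r_i}\Big)-\frac{\bar f(y)|w|^2}t\Big\}\dd y.
\]
For fixed $y$ and given the data, Theorem \ref{tools}(a) lets us replace the sum by $C\sum_if_i(y)\ip{\mathbf g_i}{w-\mu_iv}$, with independent standard normal vectors $\mathbf g_i$. The suprema over $w$ and $v$ now separate. The first has expectation at most $Ct\,\E\sum_if_i(y)^2/\bar f(y)\lesssim t$. By the Cauchy--Schwarz inequality, the second has expectation at most
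\[
Ct\Big(\int_{\bar f>0}\frac{\E\sum_if_i(y)^2f_i(y')^2}{\bar f(y')}\dd y'\Big)^{1/2}\lesssim t.
\]
This proves the claim.

Theorem \ref{tools}(b) now gives $\E\Xi_t^6\lesssim t^6$. Splitting $\mathcal V$ into dyadic shells,
\[
\zeta':=\sup_{v\in\mathcal V}\Big(c_0n_\iota e_\iota(v)^2-\sum_iF_i(v)\Big)_+\le\Xi_1+\sum_{l\ge1}(\Xi_{2^l}-c_04^{l-1})_+.
\]
Since $(x-y)_+\le x^3/y^2$, the $l$th term has $L^2$ norm $O(2^{-l})$. Hence $\E\zeta'^2\lesssim1$.

Finally, let $\zeta''=(M_\iota(T_0)-M^0)_+$, which vanishes if $k<J$. If $k=J$, then \eqref{sandwich} and \eqref{taylor} bound $M_\iota(T_0)-M^0$ above by a sum of $n$ independent terms of size $O(\one_i\lambda_J^s)$ and mean $O(p_\iota\lambda_J^{2s})$. So $\E\zeta''^2\lesssim1$. We conclude that $\Delta_\iota(T_0)\le\zeta'+\zeta''$ and
\[
c_0n_\iota e_\iota(T^\iota-T_0)^2\le M_\iota(T)-M^0+\zeta'\le\Delta_\iota(T)+\zeta'+\zeta''.
\]
The lemma follows because $n_\iota e_\iota(T^\iota-T)^2\lesssim1$ by \eqref{taylor}.
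\end{proof}

We next analyse Step 2 at a fixed level $k$, which we drop from the notation where possible. Put
\[
u=T_0-\tilde T_k,\qquad\delta=(np_k\lambda^d)^{-1/2},\qquad e_j=e_{kj}(u)+\delta,\qquad\mathcal E=\Big(\sum_j\omega_je_j^4\Big)^{1/4}.
\]
We have $\sum_j\omega_j\asymp1$. By the definition of the pilot, $\sum_j\omega_j\Delta_j(\tilde T_k)^2\le\sum_j\omega_j\zeta_j^2$. Lemma \ref{local} therefore gives
\begin{equation}\label{pilot}
\E\,\mathcal E^4\lesssim\delta^4.
\end{equation}
Let $u^\circ$ be the mollification in \eqref{moll} if $k<J$, and let $u^\circ=u$ if $k=J$. In both cases $\nabla u^\circ$ is symmetric. By Lemma \ref{poincare} and \eqref{taylor},
\begin{equation}\label{energy}
\av_{U_j}\mathfrak e^2\lesssim e_j^2,\qquad\text{where}\quad\mathfrak e=|\nabla u^\circ|+\lambda^{-1}|u-u^\circ|.
\end{equation}

Suppose that $\theta>0$, and condition on the first half of the sample. Let $\Pi$ be the law of $\eta$ given level $k$. Given the box $(k,j)$, the density $q_j$ of $\eta$ with respect to $\Pi$ lies in $[K^{-2},K^2]$. The density of $(X,\eta)$ with respect to the product of the uniform law on $U_j$ and $\Pi$ is $q_j(\eta)(1+O(\lambda^\theta))$.

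Write $V_j(\eta)=\frac12(A_j\Sigma+\Sigma A_j)$, and let $\Gamma_j$ and $b_j$ be the expectations, given the box, of the terms averaged in $\hat\Gamma_j$ and $\hat b_j$. For symmetric $F$ we have $\ip{V_j}F=\ip\Sigma{F'}$ with $F'=\frac12(A_jF+FA_j)$. Moreover $|F'|\ge\alpha|F|$, because $\ip{F'}F\ge\alpha|F|^2$. By Assumption \ref{Arank}, all eigenvalues of $\Gamma_j$ are thus at least $\alpha^2/K^3$. Let $G$ be the function equal to $G_j=\Gamma_j^{-1}b_j$ on $U_j$. The next lemma shows that $G-\nabla u^\circ$ is much smaller than $\mathcal E$ in a weak norm.

\begin{lemma}[Weak bias]\label{bias}
For every matrix field $W\in H^1(D)$,
\[
\Big|\int_D\ip{G-\nabla u^\circ}W\Big|\lesssim\lambda\mathcal E\|W\|_{H^1}+(\lambda^\theta\mathcal E+\mathcal E^2)\|W\|.
\]
\end{lemma}

\begin{proof}
Put $B_\eta(x)=r^{-1}\int u(x+rz)z^\top\dd\kappa(z)$ and $\sigma^2=r^{-2}\Var_\mu u$. Since $\kappa$ is centred, $|B_\eta(X)|\le\sigma$. On $U_j^+$ we have $|\nabla\tilde T_k-A_j|\lesssim\lambda^\theta$. Lemma \ref{anova} then gives
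\[
\E[Z\,|\,\mu]=\ip{A_j}{B_\eta(X)}+O(\lambda^\theta\sigma+\sigma^2),
\]
and consequently
\[
G_j=\int q_j(\eta)\,\Gamma_j^{-1}V_j(\eta)\,\av_{U_j}\ip{A_j}{B_\eta}\dd\Pi(\eta)+O(\lambda^\theta e_j+e_j^2).
\]
Let $W_j=\av_{U_j}W$ and $\Theta_j(\eta)=q_j(\eta)\ip{\Gamma_j^{-1}V_j(\eta)}{W_j}A_j$. For symmetric $F$ we have $\ip{A_j}{F\Sigma}=\ip{V_j}F$, so $\int\ip{\Theta_j}{F\Sigma}\dd\Pi=\ip{W_j}F$. It follows that
\begin{align*}
\int_D\ip{G-\nabla u^\circ}W={}&\sum_j\int_{U_j}\ip{\nabla u^\circ}{W_j-W}+O\Big(\sum_j\lambda^d|W_j|(\lambda^\theta e_j+e_j^2)\Big)\\
&+\int\sum_j\int_{U_j}\ip{\Theta_j}{B_\eta-\nabla u^\circ\Sigma}\dd x\dd\Pi.
\end{align*}
The first two terms obey the required bound, by \eqref{energy} and the Poincar\'e and Cauchy--Schwarz inequalities.

In the third term, the cells that touch $\partial D$ contribute at most $C\sum_{j\text{ outer}}\lambda^d|W_j|e_j$. For fixed $\eta$, let $\Theta(x)$ equal $\Theta_j$ on each remaining cell $U_j$, and zero elsewhere in $\R^d$. Write $u=u^\circ+(u-u^\circ)$, use $\int z\dd\kappa=0$, and change variables. This gives
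\begin{align*}
\int\ip\Theta{B_\eta-\nabla u^\circ\Sigma}\dd x=\iint\Big\{&\int_0^1\ip{\Theta(x-trz)-\Theta(x)}{\nabla u^\circ(x)zz^\top}\dd t\\
&+\frac1r\ip{\Theta(x-rz)-\Theta(x)}{(u-u^\circ)(x)z^\top}\Big\}\dd x\dd\kappa(z).
\end{align*}
Here $|rz|\le\lambda$, so the integrand vanishes outside $D$. Also, either $r>\lambda/2$ or $u=u^\circ$. The expression is therefore bounded in absolute value by
\[
C\sup_{|y|\le\lambda}\int_D|\Theta(x-y)-\Theta(x)|\,\mathfrak e(x)\dd x.
\]
Write $j'\sim j$ if the two cells touch. Then $q_j,A_j,V_j,\Gamma_j^{-1}$ differ from their values at $j'$ by $O(\lambda^\theta)$, so $|\Theta_j-\Theta_{j'}|\lesssim|W_j-W_{j'}|+\lambda^\theta|W_j|$. In addition $|\Theta_j|\lesssim|W_j|$. By \eqref{energy}, the whole third term is at most a constant times
\[
\sum_j\lambda^de_j\Big(\lambda^\theta|W_j|+\sum_{j'\sim j}|W_j-W_{j'}|\Big)+\sum_{j\text{ outer}}\lambda^de_j|W_j|.
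\]
The Cauchy--Schwarz inequality completes the proof, in view of $\sum_j\lambda^de_j^2\lesssim\mathcal E^2$ and
\[
\sum_{j'\sim j}\lambda^d|W_j-W_{j'}|^2\lesssim\lambda^2\|W\|_{H^1}^2,\qquad\sum_{j\text{ outer}}\lambda^d|W_j|^2\lesssim\lambda\|W\|_{H^1}^2,\qquad\sum_{j\text{ outer}}\lambda^de_j^2\lesssim\lambda\mathcal E^2.
\]
The first of these three bounds, in which the sum is over all touching pairs, is the Poincar\'e inequality on blocks of neighbouring cells. The second is the trace inequality on hyperplanes parallel to the faces of $D$. The third follows from the choice of the weights $\omega_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Call level $k$ \emph{heavy} if $p_k\ge1/(4J+4)$. Boxes of heavy levels have $n_\iota\gtrsim h^{-2s}/(J+1)\gtrsim N^c$, and there are $O(N)$ boxes in all. Let $\mathcal A$ be the event that only heavy levels are kept in Step 3, and that each of their boxes contains between $n_\iota/2$ and $2n_\iota$ pairs of the second half. Chernoff's bound gives $\mathbb P(\mathcal A^c)\lesssim1/N$. As the loss is bounded, it suffices to work on $\mathcal A$, where $w_k\le4p_k$.

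Let $\E'$ denote expectation given the first half and the box memberships of the second half. Under this conditioning the pairs in the second half are independent, and identically distributed within each box.

\emph{The local regressions.} Fix a heavy level $k$. Write $\hat Y_k=Y+\varepsilon^Y$, where $Y=\E'\hat Y_k$ equals $\E_{kj}[\mu u]$ on $U_j$. By \eqref{poin}, applied to $u-\av_{U_j}u$, and by \eqref{energy},
\begin{equation}\label{Ybias}
\|Y-u^\circ\|+\|u^\circ-u\|\lesssim\lambda\mathcal E.
\end{equation}
If $\theta>0$, write $\hat G_k=G+\varepsilon^G+\mathrm{rem}$, where $\varepsilon^G_j=\Gamma_j^{-1}(\hat b_j-b_j)$. Whether or not the eigenvalue threshold is met, $|\mathrm{rem}_j|\lesssim|\hat\Gamma_j-\Gamma_j|\,|\hat b_j|$. The variables $V_i,Z_i$ are bounded, so $\hat\Gamma_j-\Gamma_j$ and $\hat b_j-b_j$ have fourth moments $O(\delta^4)$. Also $|b_j|\lesssim e_j$, by Lemma \ref{anova} and because $u$ and $\tilde T_k$ are Lipschitz. Hence
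\begin{equation}\label{rem}
\E'\|\mathrm{rem}\|^2\lesssim\delta^2\mathcal E^2\lesssim\mathcal E^4.
\end{equation}
If $\theta=0$, put $G=\varepsilon^G=\mathrm{rem}=0$. The bound of Lemma \ref{bias} then holds by \eqref{energy} alone. In either case, the values of $\varepsilon^Y$ and $\varepsilon^G$ on different cells are conditionally independent and centred, with variance $O(\delta^2)$.

\emph{The integration step.} The $\phi_{\m}$ are the Neumann eigenfunctions of $D$. By Green's formula, $\mathcal R_k(v,\nabla v)=v$ for $v\in H^1(D)$. For $f=\sum f_{\m}\phi_{\m}$ and any matrix field $F$,
\[
\int_D\ip{\mathcal R_k(0,F)}f=\int_D\ip F{W_f},\qquad W_f=\sum_{|\m|>H_k}\frac{f_{\m}(\nabla\phi_{\m})^\top}{\pi^2|\m|^2}.
\]
Orthogonality gives $\|W_f\|\le\|f\|/H_k$ and $\|W_f\|_{H^1}\lesssim\|f\|$. In particular $\|\mathcal R_k(0,F)\|\le\|F\|/H_k$. Now decompose $\bar T_k-T_0=\mathsf b_k+\mathsf n_k$, where
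\[
\mathsf b_k=\mathcal R_k(Y-u^\circ,\ G-\nabla u^\circ+\mathrm{rem})+u^\circ-u,\qquad\mathsf n_k=\mathcal R_k(\varepsilon^Y,\varepsilon^G).
\]
Lemma \ref{bias}, together with \eqref{pilot}, \eqref{Ybias} and \eqref{rem}, yields
\begin{equation}\label{bk}
(\E\|\mathsf b_k\|^2\one_{\mathcal A})^{1/2}\lesssim\lambda\delta+\frac{\lambda^\theta\delta+\delta^2}{H_k}\lesssim\Big(\frac{\lambda^{-d_\theta}}{np_k}\Big)^{1/2}+\frac{\lambda^{\theta-(d+d_\theta)/2}}{np_k}\,\lambda^{-2\theta}.
\end{equation}
Here we used $d_\theta\ge d-2$ and the identity $H_k^{-1}=\lambda^{(d-d_\theta)/2-\theta}$.

For $\varepsilon\in\{\varepsilon^Y,\varepsilon^G\}$ and a fixed $g\in L^2(D)$, independence across cells gives $\E'|\int\varepsilon g|^2\lesssim\delta^2\lambda^d\|g\|^2$. Apply this to the frequencies $|\m|\le1/\lambda$. By orthogonality, the remaining frequencies contribute at most $\lambda^2\|\varepsilon^G\|^2$. Hence
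\begin{equation}\label{nk}
\E'\|\mathsf n_k\|^2\lesssim\frac1{np_k}\Big(H_k^d+\sum_{1\le|\m|\le1/\lambda}|\m|^{-2}+\lambda^{2-d}\Big)\lesssim\frac{\Lambda(\lambda)}{np_k}.
\end{equation}

\emph{Combining the levels.} Put $\lambda_*=\ell\vee h$. Every level with $p_k>0$ has $\lambda_k\ge\lambda_*$, and summing over these levels gives $\sum_k\lambda_k^{-d_\theta}\lesssim\Lambda(\lambda_*)$. The $\mathsf n_k$ are conditionally independent and centred, so \eqref{nk} gives $\E'\|\sum_kw_k\mathsf n_k\|^2\lesssim\Lambda(\lambda_*)/n$. By \eqref{bk} and the Minkowski and Cauchy--Schwarz inequalities,
\[
\Big(\E\Big\|\sum_kw_k\mathsf b_k\Big\|^2\one_{\mathcal A}\Big)^{1/2}\lesssim\Big(\frac{\Lambda(\lambda_*)}n\Big)^{1/2}+\Big(\frac{\lambda_*^{-d_\theta}}n\Big)^{1/2}\big(n\lambda_*^{d+2\theta}\big)^{-1/2}.
\]
Since $\theta\le s$, we have $n\lambda_*^{d+2\theta}\ge nh^{d+2s}\gtrsim1$. Thus $\E\|\bar T-T_0\|^2\one_{\mathcal A}\lesssim\Lambda(\lambda_*)/N$.

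\emph{The projection.} Sum the second inequality of \eqref{poin} over the boxes, with weights $p_\iota$. Then use Lemma \ref{local} and the definition \eqref{estimator}:
\begin{align*}
\|\hat T_N-T_0\|_{L^2(Q)}^2&\lesssim\|\hat T_N-T_0\|^2+\frac1n\sum_\iota\lambda_\iota^2\{\Delta_\iota(\hat T_N)+\zeta_\iota\}\\
&\lesssim\|\bar T-T_0\|^2+\frac1n\sum_\iota\lambda_\iota^2\zeta_\iota.
\end{align*}
The last term has expectation $O(n^{-1}\sum_k\lambda_k^{2-d})=O(\Lambda(\lambda_*)/N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By Assumption \ref{Adesign}, $Q$ dominates a constant multiple of Lebesgue measure on $D$. With \eqref{stab}, this gives
\begin{equation}\label{rhoL2}
\rho(T,T')\gtrsim\|T-T'\|\qquad(T,T'\in\T).
\end{equation}
Choose $\lambda=2^{-k}$ with $\ell\vee h\le\lambda<2(\ell\vee h)$, and let $x_j$ be the centres of the $\lambda^{-d}$ cells of side $\lambda$. Fix a nonzero smooth function $\chi$ supported in the interior of $\B(0,1/2)$, with $\sup|\nabla^2\chi|$ small in terms of $\alpha$ and $L$. For $t=(t_j)$ with $|t_j|\le1$, put
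\[
S_t(x)=x+\lambda\sum_jt_j\nabla\chi\Big(\frac{x-x_j}\lambda\Big).
\]
This is a diffeomorphism of $\R^d$ equal to the identity outside $D$, so it preserves $D$ and $\Omega$. For sign vectors $\sigma$, let $T_\sigma=S_{\tau\sigma}$, where $\tau=c(N\lambda^d)^{-1/2}\le c\lambda^s$. Its potential is within $O(\tau\lambda^{-s})$ of $|x|^2/2$ in $C^\beta$. Hence $T_\sigma\in\T$ if $c$ is small.

Under hypothesis $\sigma$, draw independent signs $b_j$ with $\E b_j=\tau\sigma_j$, and set
\[
T_\epsilon=S_b\circ T_\sigma^{-1}.
\]
Since $\E S_b=T_\sigma$, we have $\E T_\epsilon=\id$. For $x$ in the $j$th cell, the Jacobian of $T_\epsilon$ at $T_\sigma(x)$ is $(I+b_jF)(I+\tau\sigma_jF)^{-1}$, with $F=\nabla^2\chi((x-x_j)/\lambda)$. The two factors commute, so the product is symmetric, and its eigenvalues lie in $[\alpha,L]$. Thus $T_\epsilon$ is a gradient and Assumption \ref{Amaps} holds.

The response is $\nu=S_b\#\mu$. It is a function, not involving $\sigma$, of $\mu$ and of the signs of the cells within distance $\lambda$ of $X$. A given cell is among these with probability $O(\lambda^d)$. Changing one coordinate of $\sigma$ therefore changes the law of the sample by $O(N\lambda^d\tau^2)=O(c^2)$ in squared Hellinger distance.

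Given any estimator $\hat T$, let $T_{\hat\sigma}$ be a $\rho$-nearest member of the family. By the triangle inequality and \eqref{rhoL2},
\[
4\rho^2(\hat T,T_\sigma)\ge\rho^2(T_{\hat\sigma},T_\sigma)\gtrsim\tau^2\lambda^{d+2}\Ham(\hat\sigma,\sigma).
\]
Theorem \ref{tools}(c) gives $\mathfrak M_N\gtrsim\tau^2\lambda^2\asymp\lambda^{2-d}/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{negative}]
As in \cite{GP23}, we embed an ordinary regression problem by using translations as errors. Take the maps $T_\sigma$ above, now with $\lambda\asymp N^{-1/(2\beta-2+d)}$ and $\tau=c\lambda^s$, so that $\tau\lambda\asymp\varepsilon_N$. Choose $\chi$ with $\nabla\chi$ constant and nonzero on $\B(0,1/4)$.

Let $\chi_0$ be smooth, equal to one near $D$, and supported in the interior of $\Omega$. Let $\mathbf z$ be a centred random vector whose density has a smooth square root with small support about the origin. Then $T_\epsilon=\id+\nabla(\chi_0\ip{\mathbf z}\cdot)$ satisfies Assumption \ref{Amaps}, and acts on $D$ as translation by $\mathbf z$. Consider the data
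\begin{equation}\label{points}
(X_i,\ T_\sigma(X_i)+\mathbf z_i),\qquad i\le N,
\end{equation}
with $X_i$ uniform either on $D$ or on the cell centres. Changing one coordinate of $\sigma$ changes their law by $O(N\lambda^d\tau^2\lambda^2)=O(c^2)$ in squared Hellinger distance. So Theorem \ref{tools}(c) applies to estimators based on \eqref{points}.

(a) Let $X$ be uniform on the cell centres, and let $\mu$ be uniform on $\B(X,\lambda/4)$. Both $T_\sigma\#\mu$ and $\nu$ are translates of $\mu$. The sample is therefore equivalent to \eqref{points}, and $\rho^2(T_\sigma,T_{\sigma'})\asymp\tau^2\lambda^{d+2}\Ham(\sigma,\sigma')$. The claim follows as in the previous proof.

(b) Let $T^*$ be a measurable minimiser over $\T$ of the ordinary sum of squares for \eqref{points}, with $X_i$ uniform on $D$. By Theorem \ref{tools}(c), some $\sigma$ has $\E\|T^*-T_\sigma\|^2\gtrsim\varepsilon_N^2$. Use the same locations, shapes and errors for every $r$. As $r\to0$, the criterion defining $\hat T^{\rm LS}$ converges to this sum of squares, uniformly on the compact convex set $\T$. By strict convexity in the fitted values, every limit point $T'$ of $\hat T^{\rm LS}$ agrees with $T^*$ at all the $X_i$.

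Let $g=\max_{x\in D}\min_i|x-X_i|$. On a subcube of $D$ of side $C_1g$, the Taylor polynomial of $T'-T^*$ is $O(g^{\beta-1})$ at the sample points. For $C_1$ large, Markov's inequality for polynomials extends this bound to the whole subcube. Hence $\|T'-T^*\|\lesssim g^{\beta-1}$, a bound that is trivial if $C_1g>1$. A union bound over a grid gives
\[
\E g^{2\beta-2}\lesssim(\log N/N)^{(2\beta-2)/d}=o(\varepsilon_N^2).
\]
By Fatou's lemma, $\liminf_{r\to0}\E\|\hat T^{\rm LS}-T_\sigma\|^2\gtrsim\varepsilon_N^2$, and \eqref{rhoL2} completes the proof.
\end{proof}

\end{document}
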